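# The limits of gain–loss pricing in multi-period incomplete markets: generic non-uniqueness and an entropy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gain–loss price intervals on a finite scenario tree are narrowest at the critical level, the smallest level that excludes gain–loss ratio opportunities. Pınar, Salih and Camcı showed that they may shrink to a point there. We determine limits to this effect in frictionless markets. If every node is incomplete with increments in general position, the critical pricing measure is non-unique for almost every physical measure once there are three periods, or two periods and two risky assets. For markets driven by i.i.d. finite-valued shocks satisfying a generic condition, we find the exact entropy threshold at which critical prices and no-arbitrage prices merge over long horizons, uniformly over $[0,1]$-valued claims that ignore an initial fraction of the shocks. With one risky asset and rescaled returns, we also compute the limiting interval for convex Lipschitz European pay-offs. Finally, under diffusive scaling with a constant non-zero market price of risk, the critical interval of a $[0,1]$-valued claim asymptotically contains its good-deal interval for every fixed cap on the instantaneous Sharpe ratio.

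## 1. Introduction

In an incomplete market, absence of arbitrage confines the price of a claim to an interval that is often too wide to be useful. Good-deal theories narrow it by also excluding very attractive investments. Cochrane and Saá-Requejo [5] measure attractiveness by the Sharpe ratio. Bernardo and Ledoit [2] use the ratio of expected gain to expected loss, and require it to be at most $\lambda$.

Pınar, Salih and Camcı [13] developed gain–loss pricing on multi-period scenario trees; see [12] for a later extension. They drew attention to the smallest admissible level $\lambda^*$, where the interval is narrowest and the buyer and the writer may agree on a price. They proved agreement for one period and one stock with non-zero increments, observed it in a two-period example, and gave two examples where it fails. This leaves two questions. Is agreement typical? When it fails, does the critical interval at least remove a fixed part of the no-arbitrage interval?

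Both answers are negative. Since the intervals grow with $\lambda$, our lower bounds on their width hold at every admissible level.

First, on trees whose nodes are all incomplete with increments in general position, we bound the dimension of the set of critical measures from below for almost every physical measure. Uniqueness can occur with positive Lebesgue measure only for one period, or for two periods and one stock. The examples of agreement in [13] fall in these two cases.

Our main result concerns markets driven by i.i.d. finite-valued shocks, under a generic condition (Assumption 2). With $m$ ranging over one-period martingale densities, consider the inequality

$$\max_m \mathbb E[m\log m]\ \le\ \min_m\,\log\|m\|_\infty. \tag{1}$$

It holds if and only if, for every $s\in(0,1)$, critical and no-arbitrage prices merge as $T\to\infty$, uniformly over $[0,1]$-valued functions of the shocks after date $sT$. When (1) fails, we locate the value of $s$ at which the largest discrepancy jumps from one to zero. The trinomial market used in [13] to illustrate agreement satisfies (1). When it is repeated with rescaled returns, the critical interval of a call starts as a point and converges to the whole limiting no-arbitrage interval.

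We also treat diffusive scaling with a constant non-zero market price of risk. There, every martingale measure obeying a fixed cap on the instantaneous Sharpe ratio is within $O(T^{-1/6})$ of a critical measure in total variation.

The closest earlier negative result is that of Biagini and Pınar [3], who show that the best gain–loss ratio is infinite in the Black–Scholes model with non-zero risk premium. This does not determine prices on a tree at its own finite critical level, where the set of pricing measures is about to become empty. Our backward recursion is a two-sided relative of Rokhlin's recursion [15] for densities bounded from below. Price intervals defined directly by entropy constraints are studied in [1,4]. Dolinsky and Zhang [7] obtain an entropy-penalized volatility control problem as a limit of exponential hedging in trinomial trees. Here an entropy constraint arises from a piecewise linear criterion, and the market determines its radius.

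Section 2 fixes notation, and Section 3 treats uniqueness. Section 4 constructs critical measures in repeated markets. Sections 5 and 6 apply the construction to long horizons and to frequent trading. Two auxiliary proofs are in the Appendix.

## 2. The scenario tree, deflators and critical measures

We work on a finite non-recombinant tree with dates $0,\dots,T$. The nodes at date $t$ form the set $\mathcal N_t$, and the physical measure $P$ charges every leaf. Expectations without a superscript are under $P$. The discounted prices of the risky assets form an $\mathbb R^J$-valued process $Z$. The market is frictionless and arbitrage free. A claim is a discounted pay-off $F$ at date $T$.

Let $\mathcal X$ be the linear space of terminal values of self-financing portfolios with zero initial cost. Let $\mathcal Q$ be the set of martingale measures, not necessarily equivalent to $P$, and put

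$$\mathcal Q(\lambda)=\Big\{Q\in\mathcal Q:\ \max\frac{dQ}{dP}\le\lambda\min\frac{dQ}{dP}\Big\}.$$

By [13, Theorem 2 and Section 5], $\mathcal Q(\lambda)$ is non-empty exactly when $\mathbb E X^+\le\lambda\,\mathbb E X^-$ for all $X\in\mathcal X$. The buyer's and writer's prices of $F$ are then the minimum and maximum of $\mathbb E^QF$ over $\mathcal Q(\lambda)$. Optimizing over $\mathcal Q$ gives the no-arbitrage prices.

The *critical level* $\lambda^*$ is the least $\lambda\ge1$ with $\mathcal Q(\lambda)\neq\emptyset$. The members of $\mathcal Q(\lambda^*)$ are the *critical measures*. The buyer and the writer agree on all claims exactly when there is only one critical measure.

A *deflator* is a positive $P$-martingale $z$ such that $zZ$ is a $P$-martingale. Thus $Q\in\mathcal Q(\lambda)$ if and only if $dQ/dP=z_T/z_0$ for a deflator with $1\le z_T\le\lambda$.

Distances between measures are taken in total variation, $\|Q-R\|=\max_A|Q(A)-R(A)|$. This distance bounds $|\mathbb E^QF-\mathbb E^RF|$ whenever $0\le F\le1$.

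## 3. Uniqueness of the critical measure

**Assumption 1.** Every non-terminal node has at least $J+2$ and at most $k$ children, and any $J+1$ of the price increments leaving it are affinely independent.

For one stock this means that each node has at least three children, with distinct prices.

**Theorem 1.** *Fix a tree and a price process satisfying Assumption 1.*

1. *If $T=1$ and any $J$ increments are linearly independent, the critical measure is unique for every $P$.*
2. *If $T\ge2$, let $N$ be the number of nodes at dates $0,\dots,T-2$. For all $P$ outside a closed Lebesgue-null subset of the simplex,*
$$\dim\mathcal Q(\lambda^*)\ge\frac{JN-1}{k-J}.$$
*In particular, for these $P$ uniqueness fails if $T\ge3$, or if $T=2$ and $J\ge2$.*

**Proof.** Suppose first that $\lambda^*>1$. Consider the linear program of maximizing $\mathbb E x^+-\lambda^*\mathbb E x^-$ over $x^\pm\ge0$ with $x^+-x^-\in\mathcal X$. Its value is zero, and its dual solutions are the terminal deflator values $z\in[1,\lambda^*]^{\mathcal N_T}$.

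By the Goldman–Tucker theorem [9], there is an optimal pair in which exactly one of each non-negative variable and its dual slack is positive. Writing $X=x^+-x^-$ for this pair, we have

$$\mathbb E X^+=\lambda^*\mathbb E X^-,\qquad X_n=0\iff 1<z_n<\lambda^*. \tag{2}$$

Moreover $X\ne0$, since otherwise $\max z/\min z<\lambda^*$.

*Part 1.* If $\lambda^*=1$, the only critical measure is $P$. Otherwise, every dual solution $z'$ satisfies $\mathbb E[z'X]=0$. By (2), this forces $z'=1$ on $\{X>0\}$ and $z'=\lambda^*$ on $\{X<0\}$. Since $X$ is a non-zero linear function of the increment, it vanishes on at most $J-1$ leaves. Their increments are linearly independent, so the martingale equations determine $z'$ on these leaves too.

*Part 2.* A non-zero vector of $\mathcal X$ is *elementary* if its support is minimal. Up to scaling there are finitely many elementary vectors, and they do not depend on $P$. Each has at least $\dim\mathcal X-1$ zero entries, because the vectors of $\mathcal X$ vanishing on its zero set form a line. Every non-zero vector of $\mathcal X$ is a sum of elementary vectors whose non-zero entries agree with it in sign [14].

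Let $U,V$ be elementary vectors that are not positive multiples of each other. We claim that

$$\mathbb E U^+\,\mathbb E V^--\mathbb E V^+\,\mathbb E U^-$$

is a non-zero homogeneous polynomial in the leaf probabilities. All four linear factors are non-zero by absence of arbitrage. The forms $\mathbb EU^+$ and $\mathbb EU^-$ are not proportional, as their supports are disjoint. If the polynomial vanished identically, unique factorization would give $V^+=cU^+$ and then $V^-=cU^-$ for some $c>0$, a contradiction.

Exclude the zero sets of these finitely many polynomials. Different elementary rays then have different gain–loss ratios. Comparing $U$ with $-U$ shows that $P\notin\mathcal Q$, so $\lambda^*>1$.

Decompose the vector $X$ of (2) into elementary vectors that agree with it in sign. The functional $U\mapsto\mathbb EU^+-\lambda^*\mathbb EU^-$ is additive over this decomposition, non-positive on $\mathcal X$, and zero at $X$. Every summand therefore has ratio $\lambda^*$. Hence the summands lie on one ray, and $X$ is elementary.

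Next, $\dim\mathcal X=J(N+|\mathcal N_{T-1}|)$. Indeed, a portfolio with zero terminal value has zero value at every node. Its risky holdings then vanish, because the increments at each node span $\mathbb R^J$.

On the children of a node in $\mathcal N_{T-1}$, the vector $X$ is an affine function of the increment. It vanishes either on all of them or on at most $J$ of them. If the first alternative occurs at $D$ nodes, counting zeros gives

$$J(N+|\mathcal N_{T-1}|)-1\le J|\mathcal N_{T-1}|+(k-J)D.$$

At each of these $D$ nodes there is a non-zero vector $h$ on the children with $\sum P(n)h_n=0$ and $\sum P(n)h_nZ_n=0$, since there are at least $J+2$ children. By (2), we may add small multiples of these vectors to $z$ and remain in $[1,\lambda^*]$. They have disjoint supports and leave $z_0$ unchanged. Thus $\dim\mathcal Q(\lambda^*)\ge D$. $\square$

Part 1 extends [13, Theorem 3] to several assets under the familiar Haar condition. The remaining case, $T=2$ and $J=1$, is a true exception.

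**Example 1.** In [13, Example 3] the stock moves from $10$ to $20$, $15$ or $7.5$, and then to $(22,21,19)$, $(17,14,13)$ or $(9,8,7)$, respectively. For uniform $P$, a pair satisfying (2) is

$$X=(30,20,0;\ 0,7.5,10;\ 5,0,-5),\qquad z=(1,1,3;\ 1.5,1,1;\ 1,11.5,14.5).$$

For nearby $P$, keep the six entries equal to one and solve the four martingale equations for the other four entries. This system is non-singular. Calling the last entry $\lambda$, we find by continuity that the other three stay in $(1,\lambda)$. The identity $\mathbb E[zX]=0$ shows that $X$ has ratio $\lambda$, so $\lambda=\lambda^*$. As in Part 1, every critical deflator agrees with $z$ where $X\ne0$, and hence everywhere. Uniqueness therefore holds on an open set of measures $P$.

## 4. Critical measures in repeated markets

Non-uniqueness alone does not make price intervals wide. To measure their width we specify the dynamics.

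Let $p$ be a strictly positive probability on a finite set $I$, let $p_*=\min_i p_i$, and let $\xi:I\to\mathbb R^J$ be non-zero. In a *repeated market* the shocks $\omega_1,\dots,\omega_T$ are i.i.d. with law $p$, and

$$Z_t-Z_{t-1}=\Sigma_t\,\xi(\omega_t).$$

The matrix $\Sigma_t$ is invertible and may depend on $T$ and on all earlier shocks. The one-period martingale densities form the polytope

$$\mathcal M=\{m\in[0,\infty)^I:\ \mathbb E m=1,\ \mathbb E[m\xi]=0\}.$$

It contains a strictly positive element, and all its elements are bounded by $1/p_*$. Martingale measures have densities $\prod_t m_t(\omega_t)$, where each $m_t\in\mathcal M$ is predictable, that is, chosen as a function of earlier shocks. We write $\lambda_T^*$ for the critical level with $T$ periods.

Define $a,b\ge0$ by

$$e^{-a}=\max_{m\in\mathcal M}\min_i m_i,\qquad e^b=\min_{m\in\mathcal M}\max_i m_i,$$

and fix optimizers $m^a$ and $m^b$. For a probability density $m$ on $I$, let $H(m)=\mathbb E[m\log m]$. Let $H_{\min}$ and $H_{\max}$ be the extreme values of $H$ on $\mathcal M$. Inequality (1) reads $H_{\max}\le b$.

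We first describe the values that a critical deflator can take. For $\rho\ge\lambda_1^*$, put $\mathcal M(\rho)=\{m\in\mathcal M:\max m\le\rho\min m\}$ and

$$\alpha(\rho)=\max_{m\in\mathcal M(\rho)}\min m,\qquad \beta(\rho)=\min_{m\in\mathcal M(\rho)}\max m.$$

Given $0<l\le u$, the numbers $z$ such that $l\le zm\le u$ for some $m\in\mathcal M$ form the interval $\{\mathbb Ey: l\le y\le u,\ \mathbb E[y\xi]=0\}$. For a fixed positive $m$, the condition is $l/\min m\le z\le u/\max m$. The interval is therefore empty if $u/l<\lambda_1^*$, and otherwise equals

$$\big[\,l/\alpha(u/l),\ u/\beta(u/l)\,\big]. \tag{3}$$

Iterating (3) backwards from $[1,\lambda]$ gives, at each date, exactly the values that can be continued to a deflator ending in $[1,\lambda]$.

Let $[l_t,u_t]$ be the intervals obtained from $[l_T,u_T]=[1,\lambda_T^*]$. They are non-empty, and

$$l_t\le e^{-a}l_{t-1},\qquad u_t\ge e^bu_{t-1}. \tag{4}$$

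By scaling, if $K\ge1$, any value in $[l_t,Ku_t]$ can be continued to a deflator ending in $[1,K\lambda_T^*]$.

We now choose a *reference deflator* $z$. Take deterministic $m_t^\pm\in\mathcal M$ such that $l_{t-1}m_t^-$ and $u_{t-1}m_t^+$ have values in $[l_t,u_t]$. Start from $z_0=u_0$. If $z_{t-1}=(1-w)l_{t-1}+wu_{t-1}$ with $w\in[0,1]$, put

$$z_t=(1-w)\,l_{t-1}m_t^-(\omega_t)+w\,u_{t-1}m_t^+(\omega_t). \tag{5}$$

Then $z_t\in[l_t,u_t]$ for all $t$. Set

$$\delta_t=e^{-bt}\,\mathbb E[(z_t/z_0)^2].$$

Under the measure with density $z_T/z_0$, (4) shows that the mean of $l_t/z_t$ is at most $e^{-at}$ and the mean of $z_t/u_t$ is at most $\delta_t$. When both bounds are small, the deflator is usually far from both ends of its interval. This leaves room to switch to another martingale measure.

To make the switch precise, fix $0\le\tau<T$ and predictable $m_{\tau+1},\dots,m_T\in\mathcal M$. Define

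$$D_t=\prod_{j=\tau+1}^t m_j(\omega_j),\qquad \frac{dR}{dP}=\frac{z_\tau}{z_0}D_T. \tag{6}$$

The martingale measure $R$ need not be equivalent to $P$.

**Proposition 1.** *For $1\le L\le K$ and $x\ge0$,*

$$\operatorname{dist}\big(R,\mathcal Q(K\lambda_T^*)\big)\le\frac{2e^{-a\tau}}L+\frac{2Le^x\delta_\tau}{p_*K}+R\Big(\max_{\tau\le t\le T}\{\log D_t-b(t-\tau)\}>x\Big).$$

**Proof.** Let $G_t=\prod_{j=\tau+1}^t m^a(\omega_j)$. Define a deflator by $y_t=Lz_t$ for $t\le\tau$ and

$$y_t=(Lz_\tau-l_\tau)D_t+l_\tau G_t,\qquad t\ge\tau.$$

By (4), $y_t\ge l_\tau e^{-a(t-\tau)}\ge l_t$ for $t\ge\tau$.

Let $\zeta$ be the first $t\in[\tau,T)$ with $y_t>p_*Ku_t$, and let $\zeta=T$ if there is none. Then $y_\zeta\le Ku_\zeta$. This is clear if $\zeta=\tau$, and otherwise follows from $y_\zeta\le y_{\zeta-1}/p_*\le Ku_{\zeta-1}$. We can therefore redefine $y$ after $\zeta$ so that it ends in $[1,K\lambda_T^*]$. Let $Q$ be the resulting measure.

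On leaves where $\zeta=T$, we have $Q\ge(1-l_\tau/(Lz_\tau))R$. Summing $(R-Q)^+$ over the leaves gives

$$\|Q-R\|\le e^{-a\tau}/L+R(\zeta<T).$$

Under $R$, the process $l_\tau G_t/(Lz_\tau D_t)$, $t\ge\tau$, is a non-negative supermartingale with initial mean at most $e^{-a\tau}/L$. The probability that it ever exceeds one is at most this number. If it does not, then $y_t\le2Lz_\tau D_t$ for $\tau\le t\le\zeta$.

If in addition $D_t\le e^{x+b(t-\tau)}$ for all $t$, then by (4) the event $\zeta<T$ requires $z_\tau/u_\tau>p_*Ke^{-x}/(2L)$. Markov's inequality bounds the probability of this by $2Le^x\delta_\tau/(p_*K)$. Adding the bounds proves the result. $\square$

For the rest of this section and in Section 5, $p$ and $\xi$ are fixed. Positive constants $C,c,C_0,c_1$ depend only on them, and $C,c$ may change from line to line.

**Assumption 2.** No minimizer of $\max m$ over $\mathcal M$ has the form $\mathbf 1_A/p(A)$.

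Taking $A=I$ shows that the assumption implies $\mathbb E\xi\ne0$, and hence $a,b>0$. For given $\xi$, it holds for all $p$ outside finitely many hyperplanes. Indeed, $\mathbf 1_A/p(A)\in\mathcal M$ requires $\sum_{i\in A}p_i\xi_i=0$, a non-trivial condition unless $\xi$ vanishes on $A$. In that case $\mathbf 1_A/p(A)$ is not a minimizer, since mixing in a little of an element of $\mathcal M$ supported on $\{\xi\ne0\}$ lowers its maximum.

The next lemma is proved in the Appendix.

**Lemma 1.** *Under Assumption 2, $H_{\min}<b$, and for all $0\le t\le T$,*

$$\lambda_T^*\le Ce^{(a+b)T},\qquad \delta_t\le Ce^{-c_1t}.$$

**Corollary 1.** *Let Assumption 2 hold, let $K\ge1$, and let $R$ be given by (6).*

1. *If $H_{\max}<b$, then $\operatorname{dist}(R,\mathcal Q(K\lambda_T^*))\le CK^{-c}e^{-c\tau}$.*
2. *If $\tau\ge1$ and $\sum_{j=\tau+1}^t(H(m_j)-b)\le\log K$ for every $t$ and every path, then $\operatorname{dist}(R,\mathcal Q(K\lambda_T^*))\le CT/\tau^2$.*

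**Proof.** The function $y^{1+\gamma}\log^2y$ is bounded for $0<y\le1/p_*$ and $0\le\gamma\le1$. Taylor's formula in $\gamma$ therefore gives

$$\mathbb E m^{1+\gamma}\le1+\gamma H(m)+C_0\gamma^2,\qquad m\in\mathcal M,\quad 0\le\gamma\le1.$$

For Part 1, take $\gamma=\min\{1,(b-H_{\max})/C_0\}$. Then $(D_te^{-b(t-\tau)})^\gamma$ is an $R$-supermartingale, so the last term in Proposition 1 is at most $e^{-\gamma x}$. Choose $L=K^{1/2}$ and $e^x=K^{1/4}e^{c_1\tau/2}$.

For Part 2, the process $\log D_t-\sum_{j=\tau+1}^tH(m_j)$ is an $R$-martingale whose increments have uniformly bounded conditional variance. Choose $L=1$ and $x=\log K+c_1\tau/2$. Doob's inequality bounds the last term in Proposition 1 by $CT/\tau^2$. The other two terms are exponentially small in $\tau$. $\square$

## 5. Prices of writers and buyers over long horizons

We measure what the gain–loss restriction adds to absence of arbitrage by

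$$\Gamma_T(\tau,\lambda)=\sup_F\Big\{\max_{Q\in\mathcal Q}\mathbb E^QF-\max_{Q\in\mathcal Q(\lambda)}\mathbb E^QF\Big\}.$$

The supremum is over all $[0,1]$-valued functions of $\omega_{\tau+1},\dots,\omega_T$. Replacing $F$ by $1-F$ shows that the buyer's side gives the same number. For $\tau=0$, all $[0,1]$-valued claims are included.

We consider levels satisfying

$$\lambda_T=K_T\lambda_T^*,\qquad K_T\ge1,\qquad T^{-1}\log K_T\to\kappa\in[0,\infty). \tag{7}$$

The critical level itself has $\kappa=0$.

**Theorem 2.** *Consider a repeated market satisfying Assumption 2.*

1. *If $H_{\max}<b$, then for all $0\le\tau<T$ and $\lambda\ge\lambda_T^*$,*
$$\Gamma_T(\tau,\lambda)\le C(\lambda_T^*/\lambda)^ce^{-c\tau}.$$
2. *Under (7), for every $s\in(0,1)$,*
$$\lim_{T\to\infty}\Gamma_T(\lfloor sT\rfloor,\lambda_T)=\begin{cases}0&\text{if } sH_{\min}+(1-s)H_{\max}<b+\kappa,\\ 1&\text{if } sH_{\min}+(1-s)H_{\max}>b+\kappa.\end{cases}$$

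*In particular, $\Gamma_T(\lfloor sT\rfloor,\lambda_T^*)\to0$ for every $s\in(0,1)$ if and only if $H_{\max}\le b$.*

The bound in Part 1 does not depend on the horizon. When $H_{\max}<b$, the restriction can move the price of a $[0,1]$-valued claim appreciably only if $\lambda$ is within a constant factor of $\lambda_T^*$ and the claim depends on the first few shocks. Since $H_{\min}<b$, Part 2 also shows that every market satisfying Assumption 2 has a final fraction of dates on which the restriction is asymptotically void.

The converse direction rests on the following lemma. We identify empirical distributions on $I$ with their densities relative to $p$.

**Lemma 2.** *Assume Assumption 2 and (7), and let $Q_T\in\mathcal Q(\lambda_T)$ and $s\in(0,1)$. Let $\mu'$, $\mu''$ and $\mu$ be the empirical densities of the first $\lfloor sT\rfloor$ shocks, the remaining shocks, and all shocks. In $Q_T$-probability, the distance from $(\mu',\mu'')$ to*

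$$\{(m',m'')\in\mathcal M^2:\ sH(m')+(1-s)H(m'')\le b+\kappa\}$$

*tends to zero. So does the distance from $\mu$ to $\{m\in\mathcal M:H(m)\le b+\kappa\}$.*

**Proof.** At every node, follow a branch with the smallest one-period density. This leads to a leaf where $dQ_T/dP\le e^{-aT}$. By the definition of $\mathcal Q(\lambda_T)$ and Lemma 1, on every leaf

$$dQ_T/dP\le\lambda_Te^{-aT}\le e^{(b+\kappa+o(1))T}.$$

There are polynomially many empirical densities of $n$ shocks, and a given one, $m$, has $P$-probability at most $e^{-nH(m)}$ [6, Section 11.1]. Hence, for every $\varepsilon>0$,

$$Q_T\big(sH(\mu')+(1-s)H(\mu'')>b+\kappa+\varepsilon\big)\to0.$$

The averages of $\xi(\omega_t)$ over the two blocks tend to zero in $Q_T$-probability, being averages of bounded martingale differences. Compactness and the continuity of $H$ give the first assertion. The second follows from $\mu=s\mu'+(1-s)\mu''+O(1/T)$ and convexity. $\square$

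**Proof of Theorem 2.** Let $F$ depend only on the shocks after some date. Condition a measure attaining its no-arbitrage writer's price on a history up to that date with the largest conditional value of $F$. This gives one-period densities for the later dates that depend only on the later shocks. They attain the same price whichever martingale measure is used for the earlier dates. Call them the optimal densities for $F$.

Using the optimal densities in (6) and applying Corollary 1(1) proves Part 1.

For the first case of Part 2, choose $\varepsilon\in(0,s)$ so small that

$$(s-\varepsilon)H_{\min}+(1-s)H_{\max}-(1-\varepsilon)b<\kappa.$$

In (6), take $\tau=\lfloor\varepsilon T\rfloor$. Use a minimizer of $H$ up to date $\lfloor sT\rfloor$, and the optimal densities afterwards. The sum $\sum_{j=\tau+1}^t(H(m_j)-b)$ is bounded by a convex function of $t$ with successive slopes $H_{\min}-b$ and $H_{\max}-b$. This function is zero at $\tau$ and, for large $T$, at most $\log K_T$ at $T$. Corollary 1(2) therefore bounds the price difference by $O(1/T)$, uniformly in $F$.

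For the second case, let $\bar m$ maximize $H$ on $\mathcal M$. Choose a closed neighbourhood $U$ of $\bar m$, among all densities, on which $sH_{\min}+(1-s)H>b+\kappa$. Let $F=\mathbf 1\{\mu''\in U\}$. Under the i.i.d. martingale measure with one-period density $\bar m$, the mean of $F$ tends to one. By Lemma 2, its mean tends to zero along every sequence $Q_T\in\mathcal Q(\lambda_T)$.

The final assertion follows from Part 2 and $H_{\min}<b$. $\square$

We turn to ordinary European options, which depend on all the shocks. Let $J=1$, $Z_0>0$ and

$$Z_t=Z_{t-1}\big(1+\xi(\omega_t)/\sqrt T\big), \tag{8}$$

with $T$ large enough for prices to be positive. The factor $1/\sqrt T$ keeps the total variance bounded. It changes neither the one-period Sharpe ratio nor the sets $\mathcal Q(\lambda)$.

Fix a convex Lipschitz function $f$. For a standard normal variable $W$, let

$$B(v)=\mathbb E f\big(Z_0e^{\sqrt v\,W-v/2}\big)$$

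be the Black–Scholes price with total variance $v$. Let $v_-(r)$ and $v_+(r)$ be the minimum and maximum of $\mathbb E[m\xi^2]$ over $\{m\in\mathcal M:H(m)\le r\}$.

We use a discrete form of the known principle that bounds on realized variance give Black–Scholes bounds for convex pay-offs; see Mykland [11]. A proof is in the Appendix.

**Lemma 3.** *For each $T$, let $Z$ be a $Q_T$-martingale starting from the fixed value $Z_0$, with returns $r_t=Z_t/Z_{t-1}-1$ that are uniformly $O(T^{-1/2})$. Suppose that the distance from $V_T=\sum_{t\le T}r_t^2$ to an interval $[v_1,v_2]\subset[0,\infty)$ tends to zero in probability. Then every limit point of $\mathbb E^{Q_T}f(Z_T)$ lies in $[B(v_1),B(v_2)]$.*

**Theorem 3.** *Under Assumption 2, (7) and (8), the gain–loss interval of $f(Z_T)$ at level $\lambda_T$ converges to*

$$\big[B(v_-(b+\kappa)),\ B(v_+(b+\kappa))\big].$$

*The no-arbitrage interval converges to $[B(v_-(\infty)),B(v_+(\infty))]$. If $\xi$ takes at least three values, then $v_-(b)<v_+(b)$, so the critical interval of a call with positive strike has positive limiting width.*

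**Proof.** The realized variance is $V_T=\sum_ip_i\mu_i\xi_i^2$. By Lemmas 2 and 3, all limit points of gain–loss prices lie in the stated interval.

Conversely, take $m\in\mathcal M$ with $H(m)<b+\kappa$. Use it in (6) at all dates after $\tau=\lfloor T^{2/3}\rfloor$. For large $T$, Corollary 1(2) applies and gives $Q_T\in\mathcal Q(\lambda_T)$ with $\|Q_T-R\|\to0$. The law of large numbers gives $V_T\to\mathbb E[m\xi^2]$ in probability under $R$, and hence under $Q_T$. By Lemma 3, the prices converge to $B(\mathbb E[m\xi^2])$. Such $m$ are dense in $\{m\in\mathcal M:H(m)\le b+\kappa\}$, because $H$ is convex and $H_{\min}<b$. This proves the first limit.

For the second, under any sequence of martingale measures $\mu$ approaches $\mathcal M$ in probability, and every $m\in\mathcal M$ defines an i.i.d. martingale measure. Apply Lemma 3 again.

Finally, $\mathcal M$ contains a strictly positive $m$ with $H(m)<b$. All nearby solutions of $\mathbb Em=1$, $\mathbb E[m\xi]=0$ have the same two properties. If $\xi$ takes three values, then $\xi^2$ is not an affine function of $\xi$, so $\mathbb E[m\xi^2]$ is not constant among these solutions. For a call with positive strike, $B$ is strictly increasing. $\square$

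**Example 2.** Let $p$ be uniform, $\xi=(1,\tfrac12,-\tfrac14)$, $Z_0=10$ and $f(z)=(z-9)^+$. For $T=1$, (8) is the market of [13, Examples 1 and 2], where the critical interval is the single price $2.125$.

Here $\mathcal M$ is the segment joining $(0,1,2)$ and $(\tfrac35,0,\tfrac{12}5)$. The first endpoint is the only minimizer of $\max m$, so Assumption 2 holds and $b=\log2\approx0.693$. The entropies of the endpoints are approximately $0.462$ and $0.598$. By convexity, $H_{\max}<b$. The critical and no-arbitrage intervals thus have the same limit,

$$[B(1/8),B(1/4)]\approx[1.89,\ 2.42].$$

The ratio of their widths is zero at $T=1$ and tends to one. Since $b$ and $H_{\max}$ are continuous in $p$, the ratio also tends to one for all nearby $p$ satisfying Assumption 2.

## 6. Frequent trading

Section 5 keeps the Sharpe ratio per period fixed. When a fixed time interval is divided into $T$ periods, it is natural to let that ratio be of order $T^{-1/2}$ instead. Fix $p$ and a function $\chi:I\to\mathbb R^J$ with mean zero and invertible covariance matrix $\Lambda$. Consider the repeated market with

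$$\xi=\chi+\theta/\sqrt T,\qquad \theta\in\mathbb R^J. \tag{9}$$

Assumption 2 is not needed in this section. Constants now depend only on $p$, $\chi$ and $\theta$.

Let $\mathcal S_T(\nu)$ be the set of martingale measures whose one-period densities all satisfy $\mathbb E(m_t-1)^2\le\nu^2/T$. This is the restriction of Cochrane and Saá-Requejo [5], imposed in each period, with cap $\nu$ on the Sharpe ratio per unit time.

**Theorem 4.** *In the market (9) with $\theta\ne0$, there are $C$ and $T_0$ such that, for all $T\ge T_0$, $\nu\ge1$ and $S\in\mathcal S_T(\nu)$,*

$$\operatorname{dist}\big(S,\mathcal Q(\lambda_T^*)\big)\le C\nu^{4/3}T^{-1/6}.$$

*Consequently, for every claim $0\le F\le1$, the critical interval enlarged by this amount at each end contains the good-deal interval with cap $\nu$.*

**Proof.** We first estimate the quantities in Proposition 1. For large $T$, the function $1-\chi^\top\Lambda^{-1}\theta/\sqrt T$ is a positive element of $\mathcal M$. The one-period critical level therefore satisfies $\lambda_1^*\le1+C/\sqrt T$.

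Every $m\in\mathcal M$ satisfies $\mathbb E[(m-1)\chi]=-\theta/\sqrt T$. It follows that $\mathbb E(m-1)^+=\mathbb E(1-m)^+\ge c/\sqrt T$, and hence

$$a,b\ge c/\sqrt T.$$

The function $\alpha$ is non-decreasing and $\beta$ is non-increasing. By (3), the densities in (5) therefore satisfy $\min m_t^-\ge1/\lambda_1^*$ and $\max m_t^+\le\lambda_1^*$. As they have mean one, both are uniformly within $C/\sqrt T$ of one. The same holds for their convex combination $z_t/z_{t-1}$. Thus

$$\mathbb E(z_t/z_0)^2\le(1+C/T)^t,\qquad \delta_t\le Ce^{-bt}. \tag{10}$$

We may assume $\nu\le T^{1/8}$, since the theorem is trivial otherwise. Put $\tau=\lfloor(\nu T)^{2/3}\rfloor$, so that $\tau<T$ and $\nu^2\tau\le T$. Define $R$ by (6), using the one-period densities of $S$ after $\tau$. Then $\|R-S\|$ is the distance between the laws of the first $\tau$ shocks. Comparing each law with $P$, the Cauchy–Schwarz inequality and (10) give

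$$\|R-S\|\le\sqrt{(1+C/T)^\tau-1}+\sqrt{(1+\nu^2/T)^\tau-1}\le C\nu\sqrt{\tau/T}.$$

For $x>0$, let $\zeta$ be the first date at which $\log D_t>x$, or $T$ if there is none. Since $H(m_t)\le\log\mathbb Em_t^2\le\nu^2/T$, we have $\mathbb E^R\log D_\zeta\le\nu^2$. Also $\mathbb E^R(\log D_\zeta)^-\le\mathbb E^R D_\zeta^{-1}\le1$. Therefore

$$R\big(\max_t\log D_t>x\big)\le(\nu^2+1)/x.$$

Proposition 1 with $K=L=1$ and $x=b\tau/2$ now gives

$$\operatorname{dist}\big(R,\mathcal Q(\lambda_T^*)\big)\le2e^{-a\tau}+Ce^{-b\tau/2}+\frac{2(\nu^2+1)}{b\tau}\le\frac{C\nu^2\sqrt T}\tau.$$

For our choice of $\tau$, both this bound and the bound on $\|R-S\|$ are at most $C\nu^{4/3}T^{-1/6}$. $\square$

We apply the theorem to stochastic volatility. Let each shock be a pair $(\chi_t,\eta_t)$ of independent fair signs. Fix $Z_0>0$, $Y_0$, $\gamma_1\in\mathbb R$ and $\gamma_2>0$, and set

$$Y_t=Y_{t-1}+\frac{\gamma_1\chi_t+\gamma_2\eta_t}{\sqrt T},\qquad Z_t=Z_{t-1}\Big(1+\sigma(Y_{t-1})\Big(\frac{\chi_t}{\sqrt T}+\frac\theta T\Big)\Big).$$

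Here $0<\sigma_-<\sigma_+$, and $\sigma:\mathbb R\to[\sigma_-,\sigma_+]$ has limits $\sigma_\pm$ at $\pm\infty$. The only risky asset is $Z$. In continuous-time models of this kind, the no-arbitrage bounds are known to be governed by the extreme volatilities [8]. The narrowest gain–loss bounds behave in the same way.

**Corollary 2.** *In this model, let $f$ be convex and Lipschitz. If $\theta=0$, the critical interval of $f(Z_T)$ is a point. If $\theta\ne0$, the critical interval and the no-arbitrage interval both converge to $[B(\sigma_-^2),B(\sigma_+^2)]$.*

**Proof.** If $\theta=0$, then $\lambda_T^*=1$ and the only critical measure is $P$.

Let $\theta\ne0$. On every path, $V_T$ is within $O(T^{-1/2})$ of $[\sigma_-^2,\sigma_+^2]$. Lemma 3 gives the outer bounds for both intervals.

Let $S_T^\pm$ be the i.i.d. martingale measures with one-period densities

$$(1-\theta\chi/\sqrt T)(1\pm T^{-7/16}\eta).$$

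They belong to $\mathcal S_T(\nu_T)$ with $\nu_T=O(T^{1/16})$. Under $S_T^\pm$, Doob's inequality shows that $\max_t|Y_t\mp\gamma_2T^{-15/16}t|$ is bounded in probability. For each $\varepsilon>0$, it follows that $Y_t\to\pm\infty$ in probability, uniformly over $t\ge\varepsilon T$. Hence $V_T\to\sigma_\pm^2$ in probability.

By Theorem 4, there are critical measures within $O(T^{-1/12})$ of $S_T^\pm$. The same convergence holds under them, and Lemma 3 shows that their prices tend to $B(\sigma_\pm^2)$. $\square$

## 7. Conclusions

Under Assumption 1, agreement on all claims at the critical level is confined, up to a null set of physical measures, to one period or to two periods with one stock. In repeated markets satisfying Assumption 2, the long-run strength of the critical restriction is described by an entropy budget of $b$ per period. If that budget covers every one-period martingale measure, no admissible level improves asymptotically on no-arbitrage pricing for the claims treated in Theorems 2(2) and 3. In the stochastic volatility model of Section 6, any non-zero market price of risk has the same effect on convex Lipschitz pay-offs.

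We have not treated transaction costs, state-dependent shock laws, or the case of equality in Theorem 2(2). We do not claim that the rate in Theorem 4 is optimal.

## Appendix A

**Proof of Lemma 1.** Every $m\in\mathcal M$ satisfies $\mathbb Em^2\le\max m$, with equality only if $m=\mathbf 1_A/p(A)$ for some $A$. By Assumption 2 and compactness, there are $d\in(0,b)$ and $\varepsilon>0$ such that

$$m\in\mathcal M,\quad \max m\le e^b+\varepsilon\quad\Longrightarrow\quad\mathbb Em^2\le e^d. \tag{11}$$

Jensen's inequality gives $H_{\min}\le H(m^b)\le d<b$.

Put $\bar\rho=e^a/p_*$. For $\rho\ge\bar\rho$, both $m^a$ and $(1-\bar\rho/\rho)m^b+(\bar\rho/\rho)m^a$ have minimum at least $1/(p_*\rho)$ and maximum at most $1/p_*$. They therefore belong to $\mathcal M(\rho)$, and

$$\alpha(\rho)=e^{-a},\qquad \beta(\rho)\le e^b+C/\rho. \tag{12}$$

Let $g=e^{a+b}>1$. By (12), one backward step (3) changes an endpoint ratio $\rho\ge\bar\rho$ into a ratio $\rho'\ge\rho/g-C'$, for a constant $C'>0$. With $c_0=C'g/(g-1)$, this reads

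$$\rho'+c_0\ge(\rho+c_0)/g.$$

Starting from $\lambda=(\bar\rho+c_0)g^T$, the ratio stays at least $\bar\rho$ for $T$ steps. All the intervals are then non-empty, so $\lambda_T^*\le(\bar\rho+c_0)g^T$.

For the critical intervals, (4) gives $u_t/l_t\ge g^t$. Since $\max m_t^+\le u_t/u_{t-1}=\beta(u_t/l_t)$, (11) and (12) give a date $t_0$, independent of $T$, with $\mathbb E(m_t^+)^2\le e^d$ for all $t\ge t_0$.

By (5), $z_t\le l_{t-1}m_t^-(\omega_t)+z_{t-1}m_t^+(\omega_t)$. Using $l_{t-1}\le z_0$ and independence, we obtain

$$\|z_t\|_2\le z_0/p_*+\|m_t^+\|_2\,\|z_{t-1}\|_2.$$

The factor $\|m_t^+\|_2$ is at most $1/p_*$ before $t_0$ and at most $e^{d/2}$ afterwards. Hence $\|z_t\|_2\le Cz_0e^{dt/2}$, and $\delta_t\le Ce^{-(b-d)t}$. $\square$

**Proof of Lemma 3.** Extend $Z$ beyond $T$ by independent fair returns $\pm T^{-1/2}$. All expectations below are under this extension of $Q_T$. For $v>0$, let $\zeta(v)$ be the first date with $\sum_{j\le t}r_j^2\ge v$. Then $\zeta(v)\le(1+v)T+1$. The bound on the returns makes $Z$ bounded in $L^2$ up to this horizon, uniformly in $T$, including at stopping times.

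We use the following case of the martingale central limit theorem [10, Theorem 3.2]. If the entries of a martingale difference array tend to zero uniformly and their sums of squares tend to a constant $v$, then the row sums converge in law to $N(0,v)$. This applies to $\sum_{t\le\zeta(v)}r_t$. Moreover,

$$\log(Z_{\zeta(v)}/Z_0)=\sum_{t\le\zeta(v)}r_t-\frac v2+O(T^{-1/2}).$$

Uniform integrability gives $\mathbb Ef(Z_{\zeta(v)})\to B(v)$.

The process $f(Z)$ is a submartingale. If $v>v_2$, then $\zeta(v)\ge T$ with probability tending to one. Optional sampling and the $L^2$ bound give

$$\mathbb Ef(Z_T)=\mathbb Ef(Z_{T\wedge\zeta(v)})+o(1)\le B(v)+o(1).$$

If $0<v<v_1$, then $\zeta(v)\le T$ with probability tending to one, and

$$\mathbb Ef(Z_T)\ge\mathbb Ef(Z_{T\wedge\zeta(v)})=B(v)+o(1).$$

Let $v\downarrow v_2$ and $v\uparrow v_1$, respectively, and use the continuity of $B$. If $v_1=0$, the lower bound is Jensen's inequality. $\square$
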